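# Activation without cross-talk in idiotypic networks: lower bounds and matching stars

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the immune network model of Bartolucci, Mozeika and Annibale, idiotypic interactions within pairs of B clones protect activation against noise but enlarge the region of clonal cross-talk. We ask how far other idiotypic networks can improve this trade-off. We consider identical clusters of $n$ B clones with any positive definite interaction matrix, on a random regular B–T graph with B degree $K\ge2$, T degree $L\ge2$ and symmetric cytokine patterns. A clone is called activated if the density of its log-concentration is not maximal at zero.

We prove that, without cross-talk, the standardised log-concentrations are on average within Zolotarev distance $CH/L$ of a Gaussian. Here $H$ is the ratio of the largest to the smallest clonal variance and $C$ is an absolute constant. In vertex-transitive clusters, activation forces cross-talk once $L$ exceeds an absolute constant. In any cluster, activation without cross-talk requires $n>(L-1)/6$. Excitatory stars show that the orders $H/L$ and $L$ are optimal: for suitable parameters, stars of $20(L-1)$ clones activate every clone without cross-talk.

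## 1. Introduction

The adaptive immune response relies on clones of B lymphocytes, which expand or contract under the cytokine signals of T lymphocytes. B clones can also recognise one another, and Jerne proposed that the resulting idiotypic network helps regulate the response [1]. Since sequencing gives access to the sizes of B clones, it is natural to ask which size distributions such a network can sustain.

Statistical mechanics describes the B–T system as an associative network with diluted patterns. Replica and cavity calculations [2, 3] separate a paramagnetic phase, in which B clones are regulated independently, from a phase of clonal cross-talk. Interactions between complementary B clones were added in [4]. Bartolucci, Mozeika and Annibale [5] analysed them at finite connectivity by belief propagation. For pairs coupled with strength $k$, they found an activation line $T_a=K/(1-k)$, below which the size distribution can develop two peaks, and a bifurcation line where cross-talk begins. Both lines rise with $k$. They expected a similar picture when each B clone has several partners.

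Here we determine how much can be gained by changing the idiotypic network. We keep the regular random wiring and symmetric patterns of [5], with $K,L\ge2$, and replace the pairs by identical clusters of any fixed size, topology and signs. We obtain four results.

1. Without cross-talk, concentrations are log-normal up to an average error of order $H/L$, where $H$ is the ratio between the extreme variances of the log-concentrations (Theorem 1).
2. If the cluster is vertex-transitive and $L$ exceeds an absolute constant, no temperature gives activation without cross-talk (Theorem 2). This covers pairs, rings and hypercubes of nearly complementary receptors.
3. Activation without cross-talk needs clusters of more than $(L-1)/6$ clones (Theorem 3).
4. Stars attain the first and third bounds up to absolute constants. In particular, they achieve activation without cross-talk for every $K$ and $L$ (Theorem 4).

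We know of no earlier bound on this trade-off that holds for all idiotypic matrices. Theorem 1 is a rigorous form of the Ginzburg criterion. Its closest relatives are the bounds of Aizenman [6] and Fröhlich [7] on the non-Gaussianity of Ising and $\phi^4$ fields, developed further in [8, 9]. Those works control entire fields, but they rest on ferromagnetic correlation inequalities. Our bound concerns single-site laws and needs no condition on the signs of the couplings. Its proof combines the variational principle at fixed covariance, which underlies the Luttinger–Ward formalism [10], with Talagrand's transport inequality [11].

We also connect the bifurcation line of [5] to the true free energy. That auxiliary step adapts known methods from reconstruction on trees and planted models [12–15], and uses the correlation inequality of Ding, Song and Sun [16].

Section 2 defines the model and the observables. Section 3 compares a cluster with a Gaussian vector. The lower bounds are proved in section 4, and the stars are constructed in section 5. The appendix treats the free energy.

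## 2. The model

There are $N$ T clones with states $\sigma_i=\pm1$ and $P$ B clones with log-concentrations $b_\mu\in\mathbb R$. Each B clone has $K\ge2$ links. The $M=KP=LN$ links are assigned uniformly at random to the T clones, $L\ge2$ to each. Link $e$ joins $\mu(e)$ to $i(e)$ and carries an independent uniform sign $\xi_e$. At temperature $T=1/\beta$, the equilibrium law of [5] is

$$
p(\sigma,b)\propto\exp\Big(-\tfrac12 b^T\mathbf Ab+\sqrt\beta\,b^Tm\Big),\qquad m_\mu=\sum_{e:\,\mu(e)=\mu}s_e,\qquad s_e=\xi_e\sigma_{i(e)}. \tag{1}
$$

We take $\mathbf A$ to be block diagonal, with $P/n$ copies of a symmetric positive definite $n\times n$ matrix $A$. Each block is a *cluster*. The model of [5] has $n=2$, unit diagonal and $A_{12}=-k$. Our examples have unit diagonal too, but the lower bounds do not need it.

A cluster is *homogeneous* if the permutations preserving $A$ act transitively on its clones. We set $T_a=K/\lambda_{\min}(A)$, which for pairs is the activation line of [5].

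When the cavity fields vanish, belief propagation describes each cluster by the *isolated law* $p_0(s,b)$. This is (1) for a single cluster, with its $nK$ variables $s_e$ treated as free spins. We write $\langle\cdot\rangle$ for its averages and define

$$
\theta_{ef}=\langle s_es_f\rangle,\qquad \chi=\frac1{nK}\sum_{e\ne f}\theta_{ef}^2,\qquad \Lambda=(L-1)\chi, \tag{2}
$$

where the sum is over ordered pairs. For $n=2$, the condition $\Lambda=1$ is the variance bifurcation line in section 6.2.1 of [5].

Let $Z=\sum_\sigma\exp(\frac\beta2m^T\mathbf A^{-1}m)$, and let $\mathbb E$ average over the wiring and the signs. Vanishing cavity fields predict the value $\log\mathbb EZ$ for $\log Z$. We therefore call the system *free of cross-talk* if $\mathbb E\log Z=\log\mathbb EZ+o(N)$ as $N\to\infty$ with $A,K,L,T$ fixed.

**Proposition 1.**

(a) *If the system is free of cross-talk, then $\Lambda\le1$, and the empirical distribution of the cluster states under (1) converges in probability to $p_0$.*

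(b) *If all entries of $A^{-1}$ are non-negative and $\Lambda<1$, then the system is free of cross-talk.*

The proof is in the appendix. It allows us to work with one isolated cluster from now on.

We call clone $\mu$ *activated* if the density of $b_\mu$ does not attain its maximum at zero. This is the crossover criterion of [5], applied to the measurable size $b_\mu$ rather than to the overlap $m_\mu$.

To measure departures from log-normality we use the Zolotarev distance. For a symmetric random variable $X$, let $X^G$ be a centred Gaussian with the same variance, and set

$$
\zeta(X)=\sup\big\{|\langle f(X)\rangle-\langle f(X^G)\rangle|:\ f\in C^2,\ |f''|\le1\big\}.
$$

It suffices to take $f$ even. We have $\zeta(aX)=a^2\zeta(X)$ and $\zeta(X)\le\langle X^2\rangle$. The *non-Gaussianity* and the *heterogeneity* of a cluster are

$$
\Delta=\frac1n\sum_\mu\zeta\Big(b_\mu\big/\sqrt{\langle b_\mu^2\rangle}\Big),\qquad H=\frac{\max_\mu\langle b_\mu^2\rangle}{\min_\mu\langle b_\mu^2\rangle}.
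$$

In sections 3–5, the letters $C$ and $c$ denote positive absolute constants, and $\|\cdot\|$ is the Frobenius norm. We use freely that $0\preceq X\preceq Y$ implies $\|X\|\le\|Y\|$.

## 3. Gaussian comparison for a cluster

In this section we write the cluster as a quadratic form plus a convex single-clone potential, and derive the estimates used later. Set

$$
y=\sqrt\beta\,b,\quad G=A/\beta,\quad \ell(x)=\log\cosh x,\quad V(x)=\tfrac12x^2-\ell(x),\quad r(x)=V'(x)=x-\tanh x.
$$

Summing over the spins shows that $y$ has density proportional to $e^{-U}$, where

$$
U(y)=\tfrac12y^TGy-K\sum_\mu\ell(y_\mu)=\tfrac12y^T(G-KI)y+K\sum_\mu V(y_\mu). \tag{3}
$$

The function $V$ is convex, since $V''=\tanh^2$. Comparing derivatives on $x\ge0$ gives

$$
\tfrac1{12}\tanh^4x\le V(x)\le\tfrac1{12}x^4,\qquad |r(x)|\le\min\big(|x|,\tfrac13|x|^3\big),\qquad r(x)^2\le2V(x). \tag{4}
$$

Let $\tau_\mu=\tanh y_\mu$, and define

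$$
\Sigma=\langle yy^T\rangle,\qquad \Gamma=\langle\tau\tau^T\rangle,\qquad v_\mu=\Sigma_{\mu\mu},\qquad t_\mu=\Gamma_{\mu\mu}\le v_\mu,\qquad v_*=\max_\mu v_\mu.
$$

Given $y$, the spins are independent with means $\tau_{\mu(e)}$. Hence $\theta_{ef}=\Gamma_{\mu(e)\mu(f)}$ for $e\ne f$, and $n\chi=K\|\Gamma\|^2-\sum_\mu t_\mu^2$. In particular,

$$
\tfrac K2\|\Gamma\|^2\le(K-1)\|\Gamma\|^2\le n\chi\le K\|\Gamma\|^2. \tag{5}
$$

### 3.1. Integration by parts

Write $\mathbf t=\mathrm{diag}(t_\mu)$. Since $\nabla U=Gy-K\tau$, integration by parts gives

$$
\langle\nabla U\,y^T\rangle=I,\qquad \langle\nabla U\,\tau^T\rangle=I-\mathbf t,\qquad \mathcal I:=\langle\nabla U\,\nabla U^T\rangle=G-K(I-\mathbf t). \tag{6}
$$

The first identity shows that $\mathcal I\succ0$. The matrix Cauchy–Schwarz inequality then yields the Cramér–Rao bounds

$$
\Sigma\succeq\mathcal I^{-1},\qquad \Gamma\succeq(I-\mathbf t)\,\mathcal I^{-1}(I-\mathbf t). \tag{7}
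$$

**Lemma 1.** *If $v_*\le1/8$, then $\|\Sigma\|\le4\|\Gamma\|$.*

*Proof.* From $y=G^{-1}(\nabla U+K\tau)$ and (6),

$$
\Sigma=G^{-1}+KG^{-1}(I-\mathbf t)G^{-1}+K^2G^{-1}\Gamma G^{-1}.
$$

We have $G\succeq\mathcal I$ and $G\succeq K(I-\mathbf t)\succeq\frac78KI$. Each of the first two terms is therefore at most $\mathcal I^{-1}$, whose norm is at most $(8/7)^2\|\Gamma\|$ by (7). The third term also has norm at most $(8/7)^2\|\Gamma\|$. Finally, $3(8/7)^2<4$. ∎

### 3.2. Entropy and transport

Let $z$ be a centred Gaussian vector with covariance $\Sigma$, and let $D$ be the relative entropy of the law of $y$ with respect to that of $z$. By (3), the logarithm of the ratio of the two densities is a quadratic polynomial minus $K\sum_\mu V(y_\mu)$. The polynomial has the same mean under both laws. Adding the relative entropies in the two directions therefore gives

$$
0\le D\le K\sum_\mu e_\mu,\qquad e_\mu=\langle V(z_\mu)\rangle-\langle V(y_\mu)\rangle. \tag{8}
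$$

The matrix $G$ has cancelled, which is why the signs and sizes of the idiotypic couplings play no role below.

We use two classical results.

- **Talagrand's inequality [11].** A law with relative entropy $D$ with respect to the standard Gaussian can be coupled to it with mean square distance at most $2D$. We thus couple $y$ and $z$ so that $\langle|\Sigma^{-1/2}(y-z)|^2\rangle\le2D$.
- **Gebelein's inequality [17].** If $X,Y$ are jointly Gaussian with correlation coefficient $\varrho$, and $f(X),g(Y)$ are centred, then $|\langle fg\rangle|\le|\varrho|\langle f^2\rangle^{1/2}\langle g^2\rangle^{1/2}$.

The next lemma holds for any symmetric vector $y$ with invertible covariance $\Sigma$ and finite $D$.

**Lemma 2.** *Let $\Pi$ be a spectral projection of $\Sigma$ of rank $q\ge0$. Set $\Sigma'=(I-\Pi)\Sigma$ and $\eta=\mathrm{Tr}(\Pi\Sigma)$. Then*

$$
\sum_\mu\zeta(y_\mu)\le\Big(2\sqrt{2D}+\tfrac12\sqrt q\Big)\|\Sigma'\|+\tfrac32\eta.
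$$

*Proof.* Put $y'=(I-\Pi)y$ and $z'=(I-\Pi)z$. Then $y'-z'=\Sigma'^{1/2}\Sigma^{-1/2}(y-z)$. For any random vector $\phi$, Cauchy–Schwarz gives

$$
|\langle\phi\cdot(y'-z')\rangle|\le\sqrt{2D}\,\big[\mathrm{Tr}\big(\Sigma'\langle\phi\phi^T\rangle\big)\big]^{1/2}. \tag{9}
$$

Choose even functions $f_\mu$ with $|f_\mu''|\le1$, and set $\phi_\mu=f_\mu'(z'_\mu)$. This variable is centred and $|\phi_\mu|\le|z'_\mu|$, so Gebelein's inequality gives $|\langle\phi_\mu\phi_\nu\rangle|\le|\Sigma'_{\mu\nu}|$. Taylor's formula at $z'$ yields

$$
\sum_\mu\langle f_\mu(y_\mu)-f_\mu(z'_\mu)\rangle\le\langle\phi\cdot(y'-z')\rangle+\langle\phi\cdot\Pi y\rangle+\tfrac12\langle|y'-z'|^2\rangle+\tfrac12\eta.
$$

The first term is at most $\sqrt{2D}\|\Sigma'\|$ by (9). The second is at most

$$
\tfrac12\mathrm{Tr}\big(\Pi\langle\phi\phi^T\rangle\big)+\tfrac12\eta\le\tfrac12\sqrt q\,\|\Sigma'\|+\tfrac12\eta.
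$$

Since $y'$ and $z'$ have equal covariances, the third term equals $\langle z'\cdot(z'-y')\rangle$. By (9), it too is at most $\sqrt{2D}\|\Sigma'\|$.

Finally, $\Pi z$ is centred and independent of $z'$, so $\sum_\mu|\langle f_\mu(z_\mu)-f_\mu(z'_\mu)\rangle|\le\eta/2$. We add these bounds and take the supremum over the $f_\mu$. ∎

## 4. Paramagnetic phase

We now show that non-Gaussian clone sizes force a large value of the cross-talk parameter $\Lambda$, unless the clones are very heterogeneous.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $n$, every positive definite $A$, every $K\ge2$ and every $T>0$,*

$$
\frac1n\sum_\mu\zeta(y_\mu)\le C\chi\,v_*,\qquad\text{and hence}\qquad \Delta\le\frac{CH\Lambda}{L-1}. \tag{10}
$$

*In particular, a system free of cross-talk has $\Delta\le CH/(L-1)$.*

*Proof.* The second inequality follows from the first on dividing by $\min_\mu v_\mu$. By (5), it is enough to prove

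$$
\sum_\mu\zeta(y_\mu)\le CKv_*\|\Gamma\|^2. \tag{11}
$$

*Case 1: $v_*\le1/8$.* Convexity of $V$ gives $e_\mu\le\langle r(z_\mu)(z_\mu-y_\mu)\rangle$. By (4), $\langle r(z_\mu)^2\rangle\le\frac53v_\mu^3$. Gebelein's inequality then gives

$$
|\langle r(z_\mu)r(z_\nu)\rangle|\le\tfrac53v_*^2|\Sigma_{\mu\nu}|.
$$

We insert this in (9), with $\Pi=0$ and $\phi_\mu=r(z_\mu)$. Together with (8), this gives

$$
D\le K\sqrt{2D}\,\sqrt{5/3}\;v_*\|\Sigma\|,\qquad\text{so}\qquad \sqrt{2D}\le3Kv_*\|\Sigma\|.
$$

Lemma 2 with $\Pi=0$ yields $\sum_\mu\zeta(y_\mu)\le6Kv_*\|\Sigma\|^2$. Lemma 1 now gives (11).

*Case 2: $v_*>1/8$.* Call a clone *light* if $v_\mu\le1/8$ and *heavy* otherwise. We first bound $e_\mu$ for each kind.

For a light clone, put $\rho_\mu=\langle r(y_\mu)^2\rangle\le1/8$. Since $y_\mu=\tau_\mu+r(y_\mu)$, we have $v_\mu\le2t_\mu+2\rho_\mu$. By (4),

$$
e_\mu\le\tfrac14v_\mu^2-\tfrac12\rho_\mu\le2t_\mu^2+2\rho_\mu^2-\tfrac12\rho_\mu\le2t_\mu^2-\tfrac14\rho_\mu.
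$$

For a heavy clone, we use $e_\mu=\langle\ell(y_\mu)\rangle-\langle\ell(z_\mu)\rangle$. Convexity of $\ell$ gives $\ell(x)\le x\tanh x$, so $\langle\ell(y_\mu)\rangle\le\sqrt{v_\mu t_\mu}$. It also shows that $\ell(ax)/a$ is non-decreasing in $a>0$. Hence $\langle\ell(z_\mu)\rangle\ge c_0\sqrt{v_\mu}$ for an absolute constant $c_0>0$. Thus

$$
e_\mu\le\sqrt{v_\mu}\,\big(\sqrt{t_\mu}-c_0\big)\le\sqrt{v_\mu}\,\Big((2/c_0)^3t_\mu^2-\tfrac12c_0\Big). \tag{12}
$$

Set $X=\sqrt{v_*}\,\|\Gamma\|^2$, and note that $\sum_\mu t_\mu^2\le\|\Gamma\|^2\le\sqrt8X$. Summing the two bounds in (8) gives

$$
\frac DK+\sum_{\rm light}\rho_\mu+\sum_{\rm heavy}\sqrt{v_\mu}\le CX. \tag{13}
$$

The heavy clones therefore contribute

$$
\sum_{\rm heavy}\zeta(y_\mu)\le\sqrt{v_*}\sum_{\rm heavy}\sqrt{v_\mu}\le Cv_*\|\Gamma\|^2.
$$

We apply Lemma 2 to the vector of light clones, if there are any. Its relative entropy is at most $D$. Let $\Sigma_0$ be its covariance, let $\Pi$ project on the eigenvalues of $\Sigma_0$ above $1$, and define $\Sigma',\eta,q$ accordingly. Put

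$$
B=\Sigma'+\Pi,\qquad \Phi=\mathrm{Tr}(B\Sigma_0)=\|\Sigma'\|^2+\eta.
$$

Then $0\preceq B\preceq I$, $q\le\eta\le\Phi$ and $\|B\|^2\le\Phi$. On the light coordinates we have $\Sigma_0\preceq2\Gamma+2\langle r(y)r(y)^T\rangle$, so

$$
\Phi\le2\|\Gamma\|\sqrt\Phi+2\sum_{\rm light}\rho_\mu.
$$

Hence $\Phi\le4\|\Gamma\|^2+4\sum_{\rm light}\rho_\mu\le CX$. Lemma 2 and (13) give

$$
\sum_{\rm light}\zeta(y_\mu)\le C\big(\sqrt{D\Phi}+\Phi\big)\le C\sqrt K\,X.
$$

Since $X\le\sqrt8\,v_*\|\Gamma\|^2$, this completes the proof of (11). ∎

### 4.1. Crossover in homogeneous networks

For a homogeneous cluster $H=1$, so the clone sizes are close to Gaussian when $\chi$ is small. This alone would still allow a shallow dip in the density at zero. A smoothness estimate excludes it.

**Theorem 2.** *There is an absolute constant $\chi_0>0$ such that, in every homogeneous cluster with $K\ge2$ and $\chi\le\chi_0$, the density of each $b_\mu$ has its unique global maximum at zero. Consequently, if $L\ge1+1/\chi_0$, activation in a homogeneous cluster implies $\Lambda>1$, and hence cross-talk.*

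*Proof.* All clones have the same law, so we write $v_\mu=v$ and $t_\mu=t$. If $v>1/8$, then (8) and (12) force $t\ge c_0^2$. This is impossible for small $\chi_0$, because $t^2\le\chi$ by (5). Hence $v\le1/8$. Lemma 1 and (5) give

$$
g:=K\|\Sigma\|^2/n\le32\chi,
$$

and we may assume $g\le1/4$. From (4) and (8) we also have

$$
\langle\tau_\mu^4\rangle\le12\langle V(y_\mu)\rangle\le12\langle V(z_\mu)\rangle\le3v^2. \tag{14}
$$

We first show that $R=\mathcal I^{-1}$ carries at least half of the variance. By (6) and $xr(x)\ge0$,

$$
n=\langle y\cdot\nabla U\rangle\ge\mathrm{Tr}[(G-KI)\Sigma],\qquad\text{so}\qquad \mathrm{Tr}(\mathcal I\Sigma)\le n+nKv^2.
$$

The matrix $J=\Sigma^{1/2}\mathcal I\Sigma^{1/2}$ satisfies $J\succeq I$ by (7). Since $(1-1/x)^2\le x-1$ for $x\ge1$,

$$
\mathrm{Tr}(\Sigma-R)=\mathrm{Tr}[\Sigma(I-J^{-1})]\le\|\Sigma\|\sqrt{\mathrm{Tr}(J-I)}\le nv\sqrt g\le\tfrac12nv.
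$$

By homogeneity, $R_{\mu\mu}\ge v/2$ and $(R^2)_{\mu\mu}=\|R\|^2/n\le g/K$ for every $\mu$.

Fix $\mu$, and define the vector $u$ by $u_\nu=\sqrt v\,R_{\nu\mu}/R_{\mu\mu}$. Since $R$ is positive definite with constant diagonal,

$$
u_\mu=\sqrt v,\qquad |u_\nu|\le\sqrt v,\qquad Kv|u|^2\le4g\le1,\qquad u^T\mathcal Iu=v/R_{\mu\mu}\le2.
$$

Let $U_j$ be the $j$-th derivative of $U$ along $u$. Then

$$
U_2=u^T\mathcal Iu+K\sum_\nu u_\nu^2(\tau_\nu^2-t),\qquad U_j=K\sum_\nu u_\nu^jV^{(j)}(y_\nu)\quad(j=3,4).
$$

Using (14), $|V'''|\le2|\tanh|$ and $|V''''|\le2$, we obtain

$$
\langle U_2^2\rangle^{1/2}\le2+\sqrt3,\qquad \langle U_3^2\rangle^{1/2}\le2,\qquad |U_4|\le2.
$$

Integration by parts gives $\langle U_1^4\rangle=3\langle U_1^2U_2\rangle$, and hence $\langle U_1^4\rangle\le9\langle U_2^2\rangle$.

The standardised size $x=y_\mu/\sqrt v$ has derivative $1$ along $u$. Four integrations by parts therefore give

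$$
\omega^4|\langle e^{i\omega x}\rangle|\le\big\langle|U_1^4-6U_1^2U_2+3U_2^2+4U_1U_3-U_4|\big\rangle\le C.
$$

We combine this with Theorem 1, applied to the test function $\omega^{-2}\cos\omega x$:

$$
\big|\langle e^{i\omega x}\rangle-e^{-\omega^2/2}\big|\le C\min(\chi\omega^2,\omega^{-4}).
$$

The integral of the right-hand side against $1+\omega^2$ tends to zero with $\chi$. By Fourier inversion, the density $p$ of $x$ and its second derivative approach those of the standard Gaussian, uniformly in $x$ and over all homogeneous clusters.

For small $\chi_0$ we thus have $p''<0$ on $[-\frac12,\frac12]$, and $p(x)<p(0)$ outside this interval. Since $p$ is even, its unique global maximum is at zero. The last assertion of the theorem follows from Proposition 1(a). ∎

### 4.2. Minimal cluster size

Without any symmetry assumption, even reaching the activation line before cross-talk requires large clusters.

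**Theorem 3.** *Let $A$ be positive definite and $K\ge2$. No clone is activated for $T\ge T_a$, whereas for $T\le T_a$*

$$
\Lambda\ge\frac{\sqrt K-1}{\sqrt K+1}\cdot\frac{L-1}n>\frac{L-1}{6n}.
$$

*Hence activation of even one clone without cross-talk requires $n>(L-1)/6$.*

*Proof.* If $T\ge T_a$, then $G\succeq KI$, and $U$ is convex by (3). Marginals of an even log-concave density are even and log-concave, so they are maximal at zero.

If $T\le T_a$, choose a unit vector $u$ with $u^TGu\le K$. Put $\bar t=\sum_\mu u_\mu^2t_\mu$, so that $\bar t\le\|\Gamma\|$. By (6), $u^T\mathcal Iu\le K\bar t$, and

$$
1-\|\Gamma\|\le1-\bar t=\langle(u\cdot\nabla U)(u\cdot\tau)\rangle\le\sqrt{K\bar t\;u^T\Gamma u}\le\sqrt K\,\|\Gamma\|.
$$

Thus $\|\Gamma\|\ge1/(1+\sqrt K)$, and (5) gives the bound on $\Lambda$. Proposition 1(a) gives the last assertion. ∎

For the pairs of [5], this excludes activation without cross-talk for all $L\ge13$, whatever the values of $K\ge2$, $k$ and $T$.

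## 5. Star networks

In this section we show that the bounds of Theorems 1 and 3 have the right order. A *star* has a hub $0$ and $h=n-1$ leaves, with

$$
A_{\mu\mu}=1,\qquad A_{0\nu}=A_{\nu0}=-k/\sqrt h\quad(1\le\nu\le h),\qquad 0\le k<1.
$$

All other entries vanish. For $h=1$ this is the pair of [5]. For every $h$, the smallest eigenvalue is $1-k$, so $T_a=K/(1-k)$. The Neumann series shows that $A^{-1}$ has non-negative entries, and Proposition 1(b) applies.

**Theorem 4.** *Let $K,L\ge2$.*

(a) *If $n\ge20(L-1)$, there is $\gamma>1$ with the following property. For all $k$ close enough to $1$, the system of stars of size $n$ at $T=T_a/\gamma$ is free of cross-talk, has $H\le n$, and has every clone activated.*

(b) *For every integer $1\le h\le L$, there are $k$ and $T$ at which the system of stars with $h$ leaves is free of cross-talk, has $H\le2h$, and satisfies $\Delta\ge ch/L$. The constant $c>0$ is absolute.*

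*Proof.* We fix $\gamma=T_a/T$ and let $k\to1$. Then

$$
G^{-1}=\beta A^{-1}\longrightarrow\frac\gamma{2K}ww^T,\qquad w=(1,h^{-1/2},\dots,h^{-1/2})^T.
$$

The law of $y$ is a finite mixture, over the spins, of Gaussians with mean $G^{-1}m$, covariance $G^{-1}$ and weight proportional to $\exp(\frac12m^TG^{-1}m)$. The limit of $G^{-1}$ has positive diagonal. Therefore the law of $y$, its moments, the matrix $\Gamma$ and the single-clone densities all converge.

In the limit $y=y_0w$, where $y_0$ has density proportional to

$$
\exp\Big(-K(\gamma^{-1}-1)y_0^2-KV(y_0)-KhV\big(y_0/\sqrt h\big)\Big). \tag{15}
$$

All clones then have the same standardised law, and $H=h$. Put $v=\langle y_0^2\rangle$. Since $\|\Gamma\|\le\mathrm{Tr}\,\Gamma\le\mathrm{Tr}\,\Sigma=2v$, the bound (5) gives

$$
\Lambda\le\frac{4Kv^2(L-1)}n. \tag{16}
$$

Strict inequalities in this limit persist for $k$ close to $1$, so it suffices to study (15).

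(a) First take $\gamma=1$. Integration by parts in (15) gives $K\langle y_0r(y_0)\rangle\le1$. With $a_j=(j-\frac12)\pi$, the partial fraction expansion of $\tanh$ gives

$$
xr(x)=\sum_{j\ge1}\frac{2x^4}{a_j^2(x^2+a_j^2)}\ge\frac8{\pi^2}\cdot\frac{x^4}{x^2+\pi^2/4}.
$$

The last expression is convex in $x^2$. Jensen's inequality yields

$$
Kv^2\le\frac{\pi^2}8\Big(v+\frac{\pi^2}4\Big).
$$

Since $K\ge2$, this implies $v<1.581$, and then $Kv^2<5$. By (16), $\Lambda<1$ when $n\ge20(L-1)$. By continuity, the same holds for some $\gamma>1$.

For this $\gamma$, the density (15) has a strict local minimum at zero, because $V(x)=O(x^4)$. Each clone's density is thus strictly larger at some non-zero point than at zero. Proposition 1(b) completes the proof of (a).

(b) Take $\gamma<1$, and set $a=2K(\gamma^{-1}-1)$ and $\epsilon=K/a^2$. Any $\epsilon>0$ can be obtained in this way. The variable $x=\sqrt a\,y_0$ is a standard Gaussian reweighted by $e^{-\psi(x)}$, where

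$$
\psi(x)=KV\big(x/\sqrt a\big)+KhV\big(x/\sqrt{ah}\big).
$$

Let $\alpha=\epsilon(1+1/h)/12$. We have $V(x)=x^4/12+O(x^6)$ on the whole line, and $1/a\le\sqrt\epsilon$. Hence

$$
0\le\psi(x)\le\alpha x^4,\qquad |\psi(x)-\alpha x^4|\le C\epsilon^{3/2}x^6.
$$

We expand the weight for small $\epsilon$. Uniformly in $K$, $h$ and $|\omega|\le2$,

$$
\langle x^2\rangle=1-12\alpha+O(\epsilon^{3/2}),\qquad \langle\cos\omega x\rangle=e^{-\omega^2/2}\big[1-\alpha(\omega^4-6\omega^2)\big]+O(\epsilon^{3/2}).
$$

At $\omega=\langle x^2\rangle^{-1/2}$, the second expression equals $e^{-1/2}(1-\alpha)+O(\epsilon^{3/2})$. The cosine is an admissible test function. Therefore $\Delta>c\epsilon$ and $v\le1/a$ whenever $\epsilon\le c_1$, for an absolute constant $c_1\le1/4$.

We choose $\epsilon=c_1h/L$. Then (16) gives $\Lambda\le4\epsilon(L-1)/n<1$, and Proposition 1(b) applies. ∎

In a star, only the hub interacts strongly with its T clones. The leaves copy its two-peaked distribution at a smaller amplitude, so the cross-talk caused by the hub is diluted over $n$ clones. Their activation appears in their sizes and need not appear in the signals $m_\mu$ that they receive. Since $T_a\to\infty$ as $k\to1$, the construction works at arbitrarily high noise.

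## 6. Conclusions and outlooks

For identical finite clusters on regular random B–T graphs with symmetric patterns, the trade-off found in [5] extends well beyond pairs. Once $L$ exceeds an absolute constant, no homogeneous cluster avoids it, whatever its size and the signs of its couplings.

Heterogeneity does remove it, and we have determined the cost up to absolute constants. For $1\le H_0\le L$, the supremum of $\Delta$ over systems free of cross-talk with $H\le H_0$ is of order $H_0/L$. The smallest cluster that can be activated without cross-talk has size of order $L$. Stars attain both orders.

We have not optimised $C$ or computed $\chi_0$, so the largest $L$ at which a homogeneous cluster can be activated without cross-talk remains to be found. The distance $\zeta$ controls the bulk of the size distribution. It does not exclude a power-law tail of small weight, of the kind discussed in [5]. It would also be useful to treat irregular degrees, and to extend Proposition 1 to clusters that grow with $N$. The inequalities of section 4 already hold for every $n$.

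## Appendix. The bifurcation line and the free energy

We prove Proposition 1. Constants here may depend on $A,K,L,T$.

**Planted signs.** Let $\nu$ be the law on $\{\pm1\}^M$ under which the clusters are independent, each with the spin marginal of $p_0$. The wiring $\mathcal W$ divides the links into $N$ blocks of size $L$. Let $Y_i(s)$ be the restriction of $s$ to block $i$, up to a global sign. The configurations $(\xi_e\sigma_{i(e)})_e$ are exactly those with $Y(s)=Y(\xi)$. Hence

$$
F:=\log\frac Z{\mathbb EZ}=\log\Big(2^{M-N}\,\nu\{s:Y(s)=Y(\xi)\}\Big).
$$

Let $\mathbb P$ be the original law of $(\mathcal W,\xi)$. Let $\mathbb Q$ be the law in which $\xi\sim\nu$, independently of $\mathcal W$. Then $e^F$ is the likelihood ratio $d\mathbb Q/d\mathbb P$ of $(\mathcal W,Y)$. Writing $\mathcal S$ for entropy under $\mathbb Q$, we have

$$
\mathbb E_{\mathbb Q}F=N(L-1)\log2-\mathcal S(Y\mid\mathcal W). \tag{A.1}
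$$

Changing $\xi$ on one cluster, or exchanging two links in $\mathcal W$, changes every term of $Z$ by a bounded factor. Azuma's inequality therefore gives tails $2e^{-x^2/(CN)}$ for $F$ about its mean, under both laws.

Suppose the mean of $F$ is $o(N)$ under one law. Then an event $\{|F|\le o(N)\}$ has probability at least $1/2$ under that law, and hence at least $e^{-o(N)}$ under the other. Concentration forces the other mean to be $o(N)$ too. Thus the system is free of cross-talk if and only if (A.1) is $o(N)$. From now on we work under $\mathbb Q$ and write $s$ for $\xi$.

**Messages.** With probability $1-o(1)$, the neighbourhood of a block up to any fixed depth is a tree of blocks and clusters. In the limit, each cluster is entered through an independent, uniformly chosen link.

We shall observe some of the $Y_i$ and some spins. For an entry link $e$, let $\hat s_e$ be the conditional mean of $s_e$, given its subtree and the observations there down to depth $j$. Put $x_j=\mathbb E\hat s_e^2=\mathbb E[s_e\hat s_e]$. Flipping the whole subtree shows that $s_e\hat s_e$ is independent of $s_e$.

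Let $f$ be the parent link in the block containing $e$. If that block is observed, $f$ receives the message $o=s_fs_e\hat s_e$. Given the spins of the parent cluster, its messages are independent, with mean $x_js_f$ and second moment $x_j$. The likelihood of the data behind a message, as a function of $s_f$, is proportional to $1+os_f$.

**Proof of (a).** Suppose $\Lambda>1$, and choose $\delta>0$ with $\Lambda'=(1-\delta)\Lambda>1$. Observe $Y_i$ for $i>\delta N$, and observe each spin independently with probability $\epsilon$. Then $x_0\ge\epsilon$.

In a cluster entered through $e$, let $\Theta$ be the sum of $\theta_{ef}o$ over all messages $o$ received at links $f\ne e$. Then

$$
\mathbb E[s_e\Theta]=\Lambda'x_j,\qquad \mathbb E\Theta^2\le\Lambda'x_j+(LnK)^2x_j^2.
$$

Cauchy–Schwarz gives $x_{j+1}\ge\Lambda'x_j/(1+(LnK)^2x_j)$. Hence $\liminf_jx_j\ge x_*=(\Lambda'-1)/(LnK)^2$, which does not depend on $\epsilon$.

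Consider an unobserved block and two of its links $e,e'$. Given the data in their subtrees, the bit $s_es_{e'}$ has conditional mean $\hat s_e\hat s_{e'}$, whose second moment is $x_j^2$. A sign with mean $a$ has entropy at most $\log2-a^2/2$. The conditional entropy of this $Y_i$ is therefore at most $(L-1)\log2-x_j^2/2+o(1)$.

The observed spins have entropy at most $\epsilon M\log2$, given their positions. The chain rule in (A.1) gives

$$
\liminf_{N\to\infty}\frac1N\mathbb E_{\mathbb Q}F\ge\tfrac12\delta x_*^2-\epsilon L\log2,
$$

which is positive for small $\epsilon$. So a system free of cross-talk has $\Lambda\le1$.

For the second assertion, let $\mathcal A$ be the set of $s$ whose empirical distribution of cluster configurations deviates from its mean under $\nu$ by a fixed amount. Hoeffding's inequality gives $\nu(\mathcal A)\le Ce^{-cN}$. The probability $p(\mathcal A)$ under (1) satisfies

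$$
\mathbb E_{\mathbb P}\big[e^Fp(\mathcal A)\big]=\nu(\mathcal A).
$$

Without cross-talk, $F=o(N)$ in probability, so $p(\mathcal A)\to0$ in probability. Given $s$, the sizes in different clusters are independent and have the same Gaussian conditional law as under $p_0$. The law of large numbers completes the proof. ∎

**Proof of (b).** The spins of a cluster now form an Ising ferromagnet. We use Theorem 1.1 of [16] in the case where a single spin is pinned, together with ferromagnetic monotonicity. They state that, in arbitrary external fields, which may be infinite away from $f$,

$$
0\le\mathbb E[s_e\mid s_f=1]-\mathbb E[s_e\mid s_f=-1]\le2\theta_{ef}, \tag{A.2}
$$

where $\theta_{ef}$ is the correlation at zero field.

Fix a block $i$. Observe all the other blocks, and all spins in clusters beyond a fixed depth. Clusters are independent, so only the observations in the tree and on its boundary matter. We have $x_0=1$, and we claim that $x_{j+1}\le\Lambda x_j$.

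Reveal the messages received by a cluster one at a time. At each stage, its conditional law is the same ferromagnet in external fields. Suppose the next message $o$ arrives at $f$, and let $a$ be the current mean of $s_f$. If $|a|=1$, nothing changes. Otherwise this mean changes by $(1-a^2)o/(1+ao)$. The conditional law of $o$ is its symmetric unconditional law reweighted by $1+ao$. The mean square change is therefore

$$
(1-a^2)^2\,\mathbb E\frac{o^2}{1+ao}=(1-a^2)^2\,\mathbb E\frac{o^2}{1-a^2o^2}\le x_j.
$$

By (A.2), the mean square change in the conditional mean of the entry spin $s_e$ is at most $\theta_{ef}^2x_j$. These changes are orthogonal martingale increments. Summing them and averaging over $e$ proves the claim.

Since $\Lambda<1$, we have $x_j\to0$. Given the observations, the $L$ spins of block $i$ are independent, and their means tend to zero in mean square as the depth grows. Conditioning reduces entropy, so

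$$
\mathcal S\big(Y_i\mid\mathcal W,(Y_{i'})_{i'\ne i}\big)\longrightarrow(L-1)\log2\qquad(N\to\infty).
$$

The sum of these entropies over $i$ is at most $\mathcal S(Y\mid\mathcal W)$. Hence (A.1) is $o(N)$, and the system is free of cross-talk. ∎

## References

[1] N. K. Jerne, Towards a network theory of the immune system, *Ann. Immunol. (Paris)* **125C** (1974) 373.

[2] E. Agliari, A. Annibale, A. Barra, A. C. C. Coolen and D. Tantari, Immune networks: multitasking capabilities near saturation, *J. Phys. A* **46** (2013) 415003.

[3] P. Sollich, D. Tantari, A. Annibale and A. Barra, Extensive load in multitasking associative networks, arXiv:1404.3654.

[4] S. Bartolucci and A. Annibale, A dynamical model of the adaptive immune system: effects of cells promiscuity, antigens and B-B interactions, arXiv:1505.03785.

[5] S. Bartolucci, A. Mozeika and A. Annibale, The role of idiotypic interactions in the adaptive immune system: a belief-propagation approach, arXiv:1605.01290.

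[6] M. Aizenman, Geometric analysis of $\phi^4$ fields and Ising models, *Commun. Math. Phys.* **86** (1982) 1.

[7] J. Fröhlich, On the triviality of $\lambda\phi^4_d$ theories and the approach to the critical point in $d\ge4$ dimensions, *Nucl. Phys. B* **200** (1982) 281.

[8] M. Aizenman and H. Duminil-Copin, Marginal triviality of the scaling limits of critical 4D Ising and $\phi_4^4$ models, arXiv:1912.07973.

[9] R. Panis, Triviality of the scaling limits of critical Ising and $\varphi^4$ models with effective dimension at least four, arXiv:2309.05797.

[10] L. Lin and M. Lindsey, Variational structure of Luttinger–Ward formalism and bold diagrammatic expansion for Euclidean lattice field theory, *Proc. Natl. Acad. Sci. USA* **115** (2018) 2282.

[11] M. Talagrand, Transportation cost for Gaussian and other product measures, *Geom. Funct. Anal.* **6** (1996) 587.

[12] W. Evans, C. Kenyon, Y. Peres and L. J. Schulman, Broadcasting on trees and the Ising model, *Ann. Appl. Probab.* **10** (2000) 410.

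[13] A. Coja-Oghlan, C. Efthymiou, N. Jaafari, M. Kang and T. Kapetanopoulos, Charting the replica symmetric phase, arXiv:1704.01043.

[14] E. Mossel, A. Sly and Y. Sohn, Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs, arXiv:2406.15957.

[15] Y. Gu and Y. Polyanskiy, Weak recovery threshold for the hypergraph stochastic block model, arXiv:2303.14689; Y. Gu, Exact reconstruction thresholds on hypertrees over a symmetric binary alphabet, arXiv:2606.21699.

[16] J. Ding, J. Song and R. Sun, A new correlation inequality for Ising models with external fields, *Probab. Theory Relat. Fields* **186** (2023) 477; arXiv:2107.09243.

[17] H. Gebelein, *Z. Angew. Math. Mech.* **21** (1941) 364.
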